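# Certify or Refuse, from Two Lemmas: A Short Proof of the Floor Certification Map

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective predictor deployed under covariate shift may have to guarantee both a risk of at most $\alpha$ on accepted inputs and a coverage of at least $\beta$. The Floor Certification Map of Liu, Qiao, Zhang and Chen (2026) gives the sample cost of this guarantee through a lower bound for unknown weights and upper bounds for oracle and histogram weights. We reprove the whole theorem from two elementary lemmas. The first says that, when the conditional loss takes two values, the feasibility frontier is a product of two numbers, one seen only by the source sample and one only by the target sample. A single pair of worlds then gives the additive lower bound and its $K$-free core. A coupling in the same family gives inconsistency under unknown weights. The second lemma places one computable radius between a sampling error and its population scale. It gives validity and power for the risk test, the floor test and the histogram budget alike. The proof also removes the minimum-cell-mass assumption and extends the lower bound to the whole local regime.

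## 1 Introduction

An operator wants a system to answer at least a $\beta$-fraction of incoming queries, with an error rate of at most $\alpha$ among the answers. The available evidence is $n$ labeled examples from a source population and $m$ unlabeled queries from the target. A certification procedure must name a policy that meets both requirements, or refuse.

Liu, Qiao, Zhang and Chen (2026), henceforth LQZC, determined how close the floor $\beta$ can be to the best feasible coverage before refusal is forced. Write $s$ for this slack, $\kappa$ for the margin at the frontier, and $\rho$ for the error in the estimated weights. Their Theorem 1 turns the template

$$
s\;\asymp\;\kappa^{-1}\sqrt{\beta/n}+\sqrt{\beta/m}+\rho/\kappa \tag{1}
$$

into three claims, one for each level of knowledge about the weights. This paper gives a shorter proof of that theorem.

**Scope of the proof.** We prove all three claims. We also prove the two further results invoked in the theorem's statement: inconsistency under unknown weights, and necessity of a cost that does not depend on the number $K$ of shift cells. No result of LQZC is used.

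**Contributions.**

1. *One family for every impossibility.* A single Le Cam pair replaces three. A birthday coupling replaces the mixture $\chi^2$ analysis behind inconsistency [Appendix A].
2. *One inequality for every guarantee.* All the concentration we need comes from $e^x\le1+x+x^2$ and Markov's inequality [Appendix B].
3. *Fewer hypotheses.* The histogram needs no lower bound on cell masses, and its confidence term scales with the accepted mass. The lower bound holds for all $s\le\min\{\beta,1-\beta\}$, whereas the original construction takes $s\le\beta/8$ [§4].

Appendices A and B contain the complete proof. Our certificate has the architecture of LQZC's, with a single formula for all its radii. Appendix C, on which nothing else depends, shows that the argument also covers their exact radii.

## 2 Related Work and Proof-Level Comparison

**Certificates with a coverage floor.** The theorem, the three models and the design of the certificate are due to LQZC, and theirs is the only earlier proof we know. The certificate follows learn-then-test (Angelopoulos et al., 2021). Without shift, Yu and Liu (2026) certify risk and coverage jointly. Cieślak and Czyżewski (2026) study the dual task of refuting feasibility, and Kotte (2026) bounds abstention at the population level.

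**Lower bounds under covariate shift.** We use Le Cam's method in its standard form (Tsybakov, 2009). Worlds with a safe block and a risky block appear in LQZC. So do randomly signed pairs of cells, a device familiar from distribution testing (Paninski, 2008). The idea that bounded-ratio shift stays hard when the two samples rarely meet goes back at least to Ben-David and Urner (2012).

**Concentration.** Applying Bernstein's inequality to a variable and to its square is a known route to empirical Bernstein bounds (Audibert, Munos and Szepesvári, 2009; Peel, Anthoine and Ralaivola, 2010). Bounding a histogram's $\ell^1$ error by a union over sign patterns is also classical (Devroye, 1983; Weissman et al., 2003). The clipping inequality (B.4) is essentially in Remark 14 of LQZC, where it serves only to validate a variant of their algorithm.

| Component | Proof in LQZC | Proof here |
|---|---|---|
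| Two-axis lower bound | Two Le Cam pairs, combined through a maximum | One pair, giving the sum directly |
| $K$-free core | A separate five-block pair and an enumeration of the lattice | The same pair, with one parameter set to zero |
| Inconsistency | A per-pair $\chi^2$ lemma, an exponential moment of the collision count, and a threshold-by-threshold check | Flip coins when no collision occurs |
| Risk and floor tests | Maurer–Pontil bounds for the mean and the sample variance, run in each model | Lemma 2, once for both models |
| Histogram budget | Cellwise Chernoff bounds, McDiarmid's inequality, a plug-in bound, and a reverse estimate for power | Lemma 2 again |

**What is new here.** The tools above are standard. The savings come from three observations:

- The frontier of a two-level world factors across the two samples.
- Without collisions, the two mixtures in the inconsistency proof are exactly equal.
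- All sign patterns on an accepted region have the same square, so they share one computable radius.

## 3 Problem, Setup, and the Certificate

### 3.1 Worlds and procedures

A *world* consists of a source law $P$ of $(X,L)$, with loss $L\in[0,1]$, and a target covariate law $Q$. The conditional law of $L$ given $X$ is shared, with mean $\eta(X)$. The class $\mathcal W_B$ consists of the worlds with $w=dQ/dP_X\le B$.

A finite lattice $\Lambda$ of threshold policies is fixed in advance. Policy $\lambda$ accepts a set $A_\lambda$, with indicator $S_\lambda$. Its coverage and linearized risk are

$$
C_Q(\lambda)=\mathbb E_Q S_\lambda,\qquad G_Q(\lambda)=\mathbb E_Q[S_\lambda(\eta-\alpha)]=\mathbb E_P[wS_\lambda(L-\alpha)].
$$

Its selective risk is $R_Q=\alpha+G_Q/C_Q$. Given a floor $\beta>0$, the policy is *feasible* if $C_Q\ge\beta$ and $G_Q\le0$.

**Definition 1 (Validity).** A procedure receives $n$ draws from $P$ and $m$ draws from $Q$, all independent. It certifies a policy or returns the refusal $\perp$. It is *valid* on a class if, in each world of the class, it certifies an infeasible policy with probability at most $\delta$.

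### 3.2 Frontier, slack, and margins

**Definition 2 (Frontier and regular margin).** Let $\eta^*$ be the increasing rearrangement of $\eta$ under $Q$. Set

$$
\varphi(c)=\int_0^c(\alpha-\eta^*),\qquad \beta^*=\sup\{c\in[0,1]:\varphi(c)\ge0\}.
$$

The *slack* is $s=\beta^*-\beta$. For $\kappa>0$ and $0<s_0\le\beta^*$, the world has *regular margin* $(\kappa,s_0)$ if $\varphi(\beta^*)=0$ and $\eta^*\ge\alpha+\kappa$ almost everywhere on $[\beta^*-s_0,\beta^*]$.

The *local regime* is $0<s\le\min\{s_0,\beta\}$. It contains the regime of LQZC for every choice of their constant $c_0\le1$.

**Definition 3 (Lattice margin).** The condition $\mathrm{LR}_{\rm margin}(s)$ holds if some *witness* $\lambda_s\in\Lambda$ satisfies

$$
\beta+s/4\le C_Q(\lambda_s)\le\beta+3s/4,\qquad G_Q(\lambda_s)\le-\kappa s/8. \tag{2}
$$

Write $A=A_{\lambda_s}$, $p(A)=P_X(A)$ and $q(A)=Q(A)$. A regular margin forces $\kappa\le1$, so in the local regime

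$$
\kappa s\le\beta\le q(A)\le2\beta,\qquad q(A)\le Bp(A). \tag{3}
$$

### 3.3 Models A, B, and B′

In **Model A** the procedure knows $w$. In **Model B** it knows only that $w\le B$.

In **Model B′** it also knows a fixed partition into $K$ cells on each of which $w$ is constant, and each $A_\lambda$ is a union of $K_\lambda$ cells. We write $p_k$ and $q_k=w_kp_k$ for the source and target masses of cell $k$.

### 3.4 The budgeted certificate

For a block $D$ of $N$ observations, with empirical mean $\hat{\mathbb E}_D$, and a function with $|f|\le b$, put

$$
\operatorname{rad}_D(f;b,t)=2\sqrt{t\,\hat{\mathbb E}_Df^2/N}+5bt/N. \tag{4}
$$

Let $\ell=\log(16|\Lambda|/\delta)$. For $\delta\le1/8$ we have $\ell\le\frac73\log(|\Lambda|/\delta)$.

**Algorithm 1.**

1. *Split.* Divide the source sample into $D_w^P,D_r$, of sizes $n_w,n_r$. Divide the target sample into $D_w^Q,D_f$, of sizes $m_w,m_f$. In Model A take $n_w=m_w=0$.
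2. *Weights and budget.* In Model A set $v=w$ and $\rho_\lambda=0$. In Model B′ let $\hat p_k,\hat q_k$ be the cell frequencies in $D_w^P,D_w^Q$. On cell $k$ set $v=\hat w_k=\min\{\hat q_k/\hat p_k,B\}$, read as $B$ if $\hat p_k=0$, and set
$$
\rho_\lambda=\operatorname{rad}_{D_w^Q}(S_\lambda;1,\ell+K_\lambda)+B\operatorname{rad}_{D_w^P}(S_\lambda;1,\ell+K_\lambda). \tag{5}
$$
3. *Test.* With $Z_\lambda=vS_\lambda(L-\alpha)$, compute
$$
U_\lambda=\hat{\mathbb E}_{D_r}Z_\lambda+\operatorname{rad}_{D_r}(Z_\lambda;B,\ell)+\rho_\lambda,\qquad
F_\lambda=\hat{\mathbb E}_{D_f}S_\lambda-\operatorname{rad}_{D_f}(S_\lambda;1,\ell).
$$
4. *Output.* A policy *passes* if $U_\lambda\le0$ and $F_\lambda\ge\beta$. Return a passing policy with the largest $F_\lambda$, or $\perp$ if none passes.

The algorithm does not use $\kappa$, $s$ or the witness.

## 4 The Map: Guarantees and Limits

### 4.1 Main result

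Below, $x\gtrsim y$ means $x\ge Cy$ for a sufficiently large absolute constant $C$. All dependence on $B$ is displayed.

**Theorem 1 (The Floor Certification Map).** Let $\alpha\in[0,1]$ and $0<\delta\le1/8$. The power statements in Claims 2 and 3 concern any world of the model with regular margin $(\kappa,s_0)$, slack $s$ in the local regime, and $\mathrm{LR}_{\rm margin}(s)$. Put $V=\operatorname{Var}_P(Z_{\lambda_s})$, with $v$ held fixed.

**Claim 1: lower (Model B).** Let $B\ge2$, $\alpha\in[0.2,0.9]$, $0<\kappa\le\frac12\min\{\alpha,1-\alpha\}$ and $0<s\le\min\{\beta,1-\beta\}$. There is a world $W\in\mathcal W_B$ with slack exactly $s$ and regular margin $(\kappa,(\beta+s)/2)$, and a lattice satisfying $\mathrm{LR}_{\rm margin}(s)$, with the following property. If

$$
s\le\tfrac1{12}\Big(\kappa^{-1}\sqrt{\beta/n}+\sqrt{\beta/m}\Big), \tag{6}
$$

then every procedure valid on $\mathcal W_B$ refuses in $W$ with probability greater than $1/2$.

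**Claim 2: upper (Model A).** Algorithm 1 is valid on $\mathcal W_B$. It certifies with probability at least $1-\delta$ once $n_r=n$ and $m_f=m$ satisfy

$$
n_r\gtrsim\frac{V\ell}{(\kappa s)^2}+\frac{B\ell}{\kappa s},\qquad m_f\gtrsim\frac{\beta\ell}{s^2}. \tag{7}
$$

The first condition holds whenever $n_r\gtrsim B\beta\ell/(\kappa s)^2$.

**Claim 3: upper (Model B′).** Algorithm 1 is valid on the stratified class, and its power has two forms.

(i) There is an event $E$, determined by the weight blocks, of probability at least $1-\delta/2$. Given any outcome in $E$ for which $\rho_{\lambda_s}\le\kappa s/32$ and (7) hold, the refusal probability is at most $\delta/(2|\Lambda|)$.

(ii) The algorithm certifies with probability at least $1-\delta$ once $n_r\gtrsim B\beta\ell/(\kappa s)^2$, $m_f\gtrsim\beta\ell/s^2$, and

$$
n_w\gtrsim\frac{B^2(K_{\lambda_s}+\ell)\,p(A)}{(\kappa s)^2},\qquad
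m_w\gtrsim\frac{(K_{\lambda_s}+\ell)\,q(A)}{(\kappa s)^2}. \tag{8}
$$

**Remark 1 (Comparison with the original statement).** The condition $s\le1-\beta$ holds in every world of slack $s$, so it is no restriction. The split sizes in Theorem 3 of LQZC imply (8) up to constants. There the logarithm is not multiplied by the accepted mass, and $n_w\gtrsim\log(K/\delta)/\min_kp_k$ is required as well.

### 4.2 Model B: the lower bound, its core, and inconsistency

The next two statements are the remaining assertions of the original theorem.

**Corollary 1 (The $K$-free core).** Take the parameters of Claim 1. There are a three-cell partition and a lattice satisfying $\mathrm{LR}_{\rm margin}(s)$ in $W$ such that the following holds for that partition and all its finite refinements. A valid Model-B′ procedure that certifies in $W$ with probability at least $1/2$ needs

$$
m>\frac{\beta}{144s^2}\ge\frac{q(A)}{288s^2}\qquad\text{and}\qquad n>\frac{\beta}{144(\kappa s)^2}.
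$$

The first bound holds even if $P$, and hence $\eta$, is known. The second holds even if $w$ is known.

**Theorem 2 (Model-B inconsistency).** Let $\alpha=\beta=1/2$, $B\ge2$, $\delta\le1/8$ and $0<\kappa\le1/4$. Fix any threshold lattice on $[0,1]$ containing the policies that accept $[0,9/16]$ and $[0,3/4]$. For every $(n,m)$ there are two priors on worlds of $\mathcal W_B$ with regular margins of height $\kappa$, such that:

- under the first, every world has slack $1/4$, the threshold $3/4$ attains the frontier, and the threshold $9/16$ is a witness with $R_Q=\alpha-\kappa/3$;
- under the second, no policy is feasible;
- the two laws of the data are within total variation $1/4$.

Hence every valid procedure refuses with probability at least $5/8$ in some world of slack $1/4$.

*Proof idea.* Let $\eta$ equal $\alpha+\kappa$, lowered by $h$ on a set $T$. The frontier is then $hQ(T)/\kappa$. Claim 1 shrinks both factors slightly. Theorem 2 changes $Q(T)$ by a constant and hides $T$ at a fine scale. The proofs are in Appendix A.

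### 4.3 Models A and B′: validity, power, and the nuisance

Both upper bounds follow from one statement about approximate weights. Model B′ adds one statement about the histogram.

**Proposition 1 (The tests).** Fix a function $v$ with values in $[0,B]$ and numbers $\rho_\lambda\ge\mathbb E_P[|v-w|S_\lambda]$. Run steps 3 and 4 of Algorithm 1.

(a) The probability that some infeasible policy passes is at most $\delta/2$.

(b) In the local regime, suppose a witness has $\rho_{\lambda_s}\le\kappa s/32$. Then $V\le3B\beta$, and under (7) the refusal probability is at most $\delta/(2|\Lambda|)$.

**Proposition 2 (The histogram).** In Model B′ there is an event $E$ of probability at least $1-\delta/2$, determined by the weight blocks, on which $\mathbb E_P[|\hat w-w|S_\lambda]\le\rho_\lambda$ for every $\lambda$. Under (3) and (8), also $\rho_{\lambda_s}\le\kappa s/32$ on $E$.

*Proof idea.* On a single event, the radius (4) is at least the sampling error and at most a constant times its population scale. The first inequality gives validity and the second gives power. The proofs are in Appendix B.

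## 5 Discussion

**On the assumptions.** The upper bounds use the frontier only through (2) and (3), and they never use that the policies are nested. In each alternative world of the lower bounds, every acceptance rule is infeasible, including randomized ones. Corollary 1 therefore does not need the restriction to lattice-valued output made in Theorem 8 of LQZC.

**Limitations.** We have not optimized constants and make no claim about practical power. Validity in Model B′ still requires the stratification to be correct. Like the original theorem, ours asserts only that the histogram rate is sufficient. We do not determine the optimal dependence on $K$ when $\eta$ is unknown.

## 6 Conclusion

The negative half of the Floor Certification Map follows from a product formula for the frontier. The positive half follows from a two-sided bound on one confidence radius. These two lemmas give the full theorem, with a wider range of slacks and no assumption on the smallest cell.

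## Appendix A. The Lower Bounds

### A.1 Two-level worlds

In this appendix $P_X$ is uniform on $[0,1]$, and $L$ given $X$ is Bernoulli with mean

$$
\eta=\alpha+\kappa-h\mathbf 1_T,\qquad T\subseteq[0,1],\quad 0\le h\le2\kappa.
$$

**Lemma 1 (Product formula).** Every acceptance rule $S:[0,1]\to[0,1]$ satisfies

$$
G_Q(S)\ge\kappa\,C_Q(S)-hQ(T),\qquad\text{with equality if }S=1\text{ on }T. \tag{A.1}
$$

If $hQ(T)<\kappa\beta$, no rule is feasible. If $h>\kappa$ and $0<hQ(T)\le\kappa$, then $\beta^*=hQ(T)/\kappa$, with regular margin $(\kappa,\beta^*-Q(T))$.

*Proof.* We have $G_Q(S)=\kappa\,\mathbb E_QS-h\,\mathbb E_Q[S\mathbf 1_T]$. This gives (A.1) and the infeasibility statement. Beyond $Q(T)$ the rearrangement $\eta^*$ equals $\alpha+\kappa$. So $\varphi(c)=hQ(T)-\kappa c$ for $c\ge Q(T)$, which gives the last statement. ∎

### A.2 One pair for both axes: proof of Claim 1

**The feasible world.** Put $g=(\beta+s)/2$, so that $s\le g\le\min\{\beta,1/2\}$, and let $T=[0,g)$. The world $W$ has $h=2\kappa$ and $Q=P_X$. By Lemma 1 its frontier is $\beta+s$, with regular margin $(\kappa,g)$.

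By (A.1), a threshold $\tau\in[\beta+s/4,\beta+3s/4]$ has $G_Q=\kappa(\tau-\beta-s)\le-\kappa s/4$. Any lattice containing such a threshold satisfies $\mathrm{LR}_{\rm margin}(s)$.

**The infeasible world.** By (6) we can write $s/\beta=u_1+u_2$ with

$$
0\le u_1\le\frac1{12\kappa\sqrt{\beta n}},\qquad 0\le u_2\le\frac1{12\sqrt{\beta m}}.
$$

Both are at most $1$, since $s\le\beta$. The world $W'$ has

$$
h'=2\kappa(1-u_1),\qquad Q'(T)=g(1-u_2),
$$

with $Q'$ uniform on $T$ and on its complement. Its weights are $1-u_2$ and $1+u_2g/(1-g)\le2$, so $W'\in\mathcal W_B$. No rule is feasible in $W'$, because

$$
h'Q'(T)=\kappa(\beta+s)(1-u_1)(1-u_2)\le\kappa\beta\,(1+s/\beta)\,e^{-s/\beta}<\kappa\beta.
$$

**Indistinguishability.** Since $\alpha-\kappa\in[0.1,0.9]$, the $\chi^2$ divergences of $W'$ from $W$, for one source draw and one target draw, are

$$
\frac{g(2\kappa u_1)^2}{(\alpha-\kappa)(1-\alpha+\kappa)}\le45\beta\kappa^2u_1^2\le\frac{45}{144n},
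\qquad
\frac{gu_2^2}{1-g}\le2\beta u_2^2\le\frac2{144m}.
$$

The quantity $1+\chi^2$ multiplies over independent draws. For the full data, therefore, $1+\chi^2\le e^{47/144}<3/2$, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}<3/8$.

A valid procedure certifies in $W'$ with probability at most $1/8$. It therefore certifies in $W$ with probability less than $1/2$. ∎

Validity is required on all of $\mathcal W_B$, so $W'$ need not have a regular margin. For $s\le\beta/4$ it does have one, of height $\kappa$ and radius $g(1-u_2)(1-2u_1)\ge\beta/4$, by Lemma 1.

**Proof of Corollary 1.** Cut $[0,1]$ at $g$ and at $\beta+s/2$, and use these cuts as thresholds. Both worlds belong to Model B′ for this partition and for every finite refinement of it.

If $m\le\beta/(144s^2)$, run the argument above with $u_1=0$. The two worlds then have the same $P$. If $n\le\beta/(144\kappa^2s^2)$, run it with $u_2=0$. Both worlds then have $w\equiv1$. Finally, $q(A)\le2\beta$ by (3). ∎

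### A.3 Hiding the safe set: proof of Theorem 2

**Construction.** Cut $[0,1/2)$ into $J\ge nm$ equal blocks. In each block an independent fair coin selects the left or the right half. Let $T$ be the union of the selected halves, and take $h=2\kappa$ and $w=1$ on $[1/2,1]$.

Under the first prior, $w=3/2$ on $T$ and $w=1/2$ on the unselected halves. Then $Q(T)=3/8$, and Lemma 1 gives $\beta^*=3/4$ with regular margin $(\kappa,3/8)$. A threshold $\tau\ge1/2$ has $C_Q=\tau$ and $G_Q=\kappa(\tau-3/4)$. This proves the assertions about $9/16$ and $3/4$.

Under the second prior the two weights are exchanged. Then $Q(T)=1/8$ and $\beta^*=1/4$, with regular margin $(\kappa,1/8)$. No rule is feasible.

**Indistinguishability.** Record for each observation only the block that contains it, or that it lies in $[1/2,1]$. Every block has source and target mass $1/(2J)$ in every world. The record is therefore independent of the coins and has the same law under both priors. The probability that some block contains both a source and a target observation is at most

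$$
nm\cdot J\cdot(2J)^{-2}\le1/4.
$$

Condition on a record with no such block, and flip the coins of all blocks that contain a target observation. The coins remain independent and fair. The conditional law of the source data is unchanged, since none of its coins was flipped. For the target data, the flip has the same effect as exchanging the weights $3/2$ and $1/2$.

Given such a record, the data thus have the same law under both priors. Hence $\mathrm{TV}\le1/4$. A valid procedure certifies with probability at most $1/8$ under the second prior, and so at most $3/8$ on average under the first. ∎

## Appendix B. The Upper Bounds

### B.1 One radius, bounded on both sides

**Lemma 2 (Two-sided radius bound).** Let $D$ consist of $N$ i.i.d. draws, and let $|f|\le b$ and $t>0$. With probability at least $1-4e^{-t}$,

$$
|\hat{\mathbb E}_Df-\mathbb Ef|\;\le\;\operatorname{rad}_D(f;b,t)\;\le\;9\max\Big\{\sqrt{t\,\mathbb Ef^2/N},\;bt/N\Big\}.
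$$

On that event the radius is at most $r$ whenever

$$
N\ge81\,t\max\{\mathbb Ef^2/r^2,\;b/r\}. \tag{B.1}
$$

*Proof.* Rescale so that $b=1$. Put $\varepsilon=\sqrt{t/N}$, $\sigma=\max\{\sqrt{\mathbb Ef^2},\varepsilon\}$ and $\hat\sigma=(\hat{\mathbb E}_Df^2)^{1/2}$.

Let $\psi$ be any of $\pm f,\pm f^2$, so that $|\psi|\le1$ and $\mathbb E\psi^2\le\sigma^2$. Take $\theta=\varepsilon/\sigma\le1$. From $e^x\le1+x+x^2$ on $[-1,1]$ we get $\mathbb Ee^{\theta\psi}\le\exp(\theta\,\mathbb E\psi+\varepsilon^2)$. Markov's inequality gives

$$
\mathbb P\big(\hat{\mathbb E}_D\psi-\mathbb E\psi>2\varepsilon\sigma\big)\le e^{N\varepsilon^2-2N\varepsilon^2}=e^{-t}. \tag{B.2}
$$

Outside these four events,

$$
|\hat{\mathbb E}_Df-\mathbb Ef|\le2\varepsilon\sigma,\qquad|\hat\sigma^2-\mathbb Ef^2|\le2\varepsilon\sigma.
$$

The second inequality gives $\hat\sigma\le2\sigma$. It also gives $\sigma\le\hat\sigma+2\varepsilon$: if $\sigma>2\varepsilon$, then $\mathbb Ef^2=\sigma^2$ and $\hat\sigma^2\ge\sigma(\sigma-2\varepsilon)\ge(\sigma-2\varepsilon)^2$. Therefore

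$$
2\varepsilon\sigma\le2\varepsilon\hat\sigma+5\varepsilon^2\le9\varepsilon\sigma,
$$

and the middle term is the radius. ∎

### B.2 The tests: proof of Proposition 1

Since $|L-\alpha|\le1$,

$$
|\mathbb E_PZ_\lambda-G_Q(\lambda)|\le\rho_\lambda. \tag{B.3}
$$

For each $\lambda$, apply Lemma 2 with $t=\ell$ to $Z_\lambda$ on $D_r$ and to $S_\lambda$ on $D_f$. The two applications fail with total probability at most $8e^{-\ell}=\delta/(2|\Lambda|)$.

*(a) Validity.* When both succeed, $G_Q(\lambda)\le U_\lambda$ and $F_\lambda\le C_Q(\lambda)$. So $\lambda$ can pass only if it is feasible. Take a union bound over $\Lambda$.

*(b) Power.* Consider the witness and drop its subscript. By (3),

$$
V\le\mathbb E_PZ^2\le B\,\mathbb E_P[vS]\le B(q(A)+\rho)\le3B\beta.
$$

Put $\gamma=\kappa s/32$ and $a=-\mathbb E_PZ$. By (2) and (B.3), $3\gamma\le a\le B$, so $\rho\le a/3$. When the two applications of Lemma 2 at the witness succeed,

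$$
U\le-\tfrac23a+2\operatorname{rad}_{D_r},\qquad F\ge\beta+\tfrac s4-2\operatorname{rad}_{D_f}.
$$

The witness therefore passes if the two radii are at most $a/3$ and $s/8$. We have $\mathbb E_PZ^2=V+a^2$ and $\mathbb E_QS^2\le2\beta$. By (B.1), it is enough that

$$
n_r\ge81\ell\,(V/\gamma^2+3B/\gamma),\qquad m_f\ge81\cdot128\,\ell\beta/s^2.
$$

These are the conditions (7). ∎

### B.3 The histogram: proof of Proposition 2

For every sample and every cell,

$$
p_k|\hat w_k-w_k|\le|\hat q_k-q_k|+B|\hat p_k-p_k|. \tag{B.4}
$$

Indeed, if $\hat w_k\hat p_k=\hat q_k$, then $p_k(\hat w_k-w_k)=(\hat q_k-q_k)+\hat w_k(p_k-\hat p_k)$. Otherwise $\hat w_k=B\ge w_k$ and $B\hat p_k<\hat q_k$, so $p_k(\hat w_k-w_k)$ lies between $0$ and the same expression.

Let $\mathcal F_\lambda$ be the set of $2^{K_\lambda}$ functions that equal $+1$ or $-1$ on each accepted cell and vanish elsewhere. Then

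$$
\sum_{k\text{ accepted}}|\hat q_k-q_k|=\max_{f\in\mathcal F_\lambda}\big(\hat{\mathbb E}_{D_w^Q}f-\mathbb E_Qf\big),
$$

and likewise for the source. Every $f\in\mathcal F_\lambda$ has $f^2=S_\lambda$, so its radius (4) equals that of $S_\lambda$.

Apply Lemma 2 with $t=\ell+K_\lambda$ to every $f\in\mathcal F_\lambda$, for every $\lambda$, on both weight blocks. Let $E$ be the event that all these applications succeed. Its complement has probability at most

$$
\sum_\lambda2\cdot2^{K_\lambda}\cdot4e^{-\ell-K_\lambda}\le\delta/2.
$$

On $E$, summing (B.4) over the accepted cells gives $\mathbb E_P[|\hat w-w|S_\lambda]\le\rho_\lambda$.

At the witness, $\gamma=\kappa s/32\le q(A)\le Bp(A)$ by (3). By (B.1), each of the two terms in (5) is at most $\gamma/2$ on $E$ once

$$
m_w\ge324\,t\,q(A)/\gamma^2,\qquad n_w\ge324\,t\,B^2p(A)/\gamma^2.
$$

These are the conditions (8). ∎

### B.4 Assembly: proof of Claims 2 and 3

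Claim 2 is Proposition 1 with $v=w$ and $\rho_\lambda=0$. Since $V\le3B\beta$ and $\kappa s\le\beta$, the condition $n_r\gtrsim B\beta\ell/(\kappa s)^2$ implies the first half of (7).

For Claim 3, condition on the weight blocks, which are independent of the test blocks. On the event $E$ of Proposition 2, Proposition 1 applies with $v=\hat w$. Part (a) gives validity, with total error at most $\delta/2+\delta/2$. Part (b) gives (i).

Under the sizes in (ii), the hypotheses of (i) hold throughout $E$. The refusal probability is then at most $\delta/2+\delta/(2|\Lambda|)\le\delta$. This completes the proof of Theorem 1. ∎

**Remark 2 (The floor from source data).** In Model A one may replace $F_\lambda$ by its maximum with $\hat{\mathbb E}_{D_r}[wS_\lambda]-\operatorname{rad}_{D_r}(wS_\lambda;B,\ell)$. By Lemma 2 this adds $\delta/4$ to the error bound $\delta/2$. Since $\mathbb E_P[w^2S_{\lambda_s}]\le2B\beta$, the condition on $m$ may then be replaced by $n\gtrsim B\beta\ell/s^2$. This recovers the alternative floor route in Theorem 7 of LQZC.

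## Appendix C. The Original Radii

This appendix is not needed for Theorem 1. It checks that the guarantees also hold with the exact radii analyzed by LQZC, at their split sizes and without a condition on the smallest cell.

**Tests.** LQZC use Theorem 4 of Maurer and Pontil (2009), which reads as follows. Take $N\ge2$ i.i.d. variables in an interval of length $b$, with unbiased sample variance $\hat V$. In either fixed direction, the sample mean deviates from its expectation by more than

$$
\sqrt{2\hat V\log(2/\delta')/N}+\frac{7b\log(2/\delta')}{3(N-1)}
$$

with probability at most $\delta'$.

At their level $\delta'=\delta/(4|\Lambda|)$, this result and (B.3) give Proposition 1(a). Moreover $\hat V\le2\hat{\mathbb E}_Df^2$, $\log(2/\delta')\le\ell$ and $7/(3(N-1))\le5/N$. Their radius is thus at most (4) on every sample, so Proposition 1(b) carries over.

**Budget.** Put $L_w=\log(8(|\Lambda|+1)/\delta)$. For a weight block of size $N$, let $\mu$ and $\hat\mu$ be the true and empirical masses of $A_\lambda$, and set

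$$
\tilde\mu=2\hat\mu+4L_w/N,\qquad d=2\sqrt{K_\lambda\tilde\mu/N}+2\sqrt{2L_w/N}.
$$

Their budget is the target value of $d$ plus $B$ times its source value. By (B.4), it bounds the weight error provided that, in each block, $d$ bounds the $\ell^1$ error $\Delta$ of the accepted cell frequencies.

Apply (B.2) to $-S_\lambda$ with $t=L_w$. Since $2\varepsilon\max\{\sqrt\mu,\varepsilon\}\le\mu/2+2\varepsilon^2$, we get $\mu\le\tilde\mu$. Hence $u=\max\{\mu,\hat\mu\}$ is at most $\min\{1,\tilde\mu\}$.

Next apply (B.2) to all of $\mathcal F_\lambda$, now with $\varepsilon^2=(K_\lambda+L_w)/N$. This gives $\Delta\le2\varepsilon\max\{\sqrt u,\varepsilon\}$. Also $\Delta\le\mu+\hat\mu\le2u$. Together these yield $\Delta\le2\varepsilon\sqrt u\le d$.

For power, apply (B.2) to $+S_{\lambda_s}$ with $t=L_w$. This gives $\tilde\mu\le3\mu+8L_w/N$ at the witness. Over both blocks and all policies, these steps fail with total probability at most $(4|\Lambda|+2)e^{-L_w}\le\delta/2$.

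Their split sizes have the form $N\ge M(K_{\lambda_s}\mu+L_w)/y^2$ for a large constant $M$, where $y=\kappa s$ for the target and $y=\kappa s/B$ for the source. By (3), $y\le\mu\le1$. Thus $L_w/N\le\mu$, so $\tilde\mu\le11\mu$ and $d\le10y/\sqrt M$. The budget at the witness is then at most $20\kappa s/\sqrt M$, which is at most $\kappa s/32$ for $M\ge640^2$. The assembly in Appendix B.4 now applies unchanged. ∎
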